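# ON THE RECURRENCE NEEDED TO ESTIMATE THE TRANSITION DENSITY OF A NONSTATIONARY MARKOV PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the transition density of a vector-valued Harris recurrent Markov process from one trajectory is considered, with no smoothness, mixing or stationarity conditions. A single estimator is constructed whose integrated absolute error, for every finite weight dominated by the invariant measure, tends to zero almost surely whenever the regeneration cycles have a finite logarithmic moment. The moment condition is sharp. For a regular sequence $r_n$, the processes with cycle tails $O(r_n)$ admit a consistent estimator if and only if $\sum r_n/n<\infty$. When the series diverges, even the entire infinite trajectory does not determine the transition density.

**1. Introduction.** Let $\{x_t,\ t=0,1,\ldots\}$ be a Harris recurrent Markov process in $\mathbf R^d$ with an arbitrary initial distribution, an unknown transition density $q(y|x)$, and a $\sigma$-finite invariant measure $\mu$. An estimator $\hat q_t$, computed from $x_0,\ldots,x_t$, will be called *strongly consistent* if, almost surely (a.s.),

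$$\int\!\!\int|\hat q_t(y|x)-q(y|x)|\,dy\,\varphi(dx)\to0 \tag{1.1}$$

for every finite measure $\varphi\ll\mu$. It is *weakly consistent* if (1.1) holds in probability for each such $\varphi$. In this paper we determine how much recurrence consistency requires. One estimator is strongly consistent for all processes such that

$$\frac1{\log t}\sum_{n<t}1_A(x_n)\to\infty\quad\text{a.s. for some } A \text{ with } 0<\mu(A)<\infty. \tag{1.2}$$

Harris recurrence alone, however, is not enough. Just beyond (1.2), there are recurrent processes on the unit cube with nearly any prescribed transition density, a mixture of which has a law absolutely continuous with respect to that of an independent and identically distributed (i.i.d.) uniform sequence.

Our starting point is the work of Hernández-Lerma [12], who removed stationarity from the analysis of the integrated square error of recursive kernel estimates, assuming a bounded Lipschitz density $q$ and Dobrushin's ergodicity condition. For other results on positive recurrent processes see [5], [15]. Sart [19] and Banerjee, Rao and Honnappa [6] prove oracle inequalities without any ergodicity, for a loss averaged over the visited states. To pass to a fixed loss they assume mixing. Null recurrent processes are treated in [7], [14], [18], [21], by local methods and for continuous target functions. The difficulty in our setting is that $q$ is only measurable and $\mu$ may be infinite on every open set that it charges. Almost all the observations near $x$ may then come from a set of tiny Lebesgue measure on which $q$ bears no relation to $q(\cdot|x)$.

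On the negative side, Adams and Nobel [2] showed that no estimator of a marginal density is consistent for all stationary ergodic processes. In their setting the density is still a function of the infinite trajectory. Closer to our construction is the work of Harris and Keane [11] and of Levin, Pemantle and Peres [16] on a biased coin tossed at hidden renewal times. In [16] every bias is shown to be undetectable when the renewal probabilities are $O(1/n)$. Condition (1.2) has appeared in the entropy theory of infinite measure preserving transformations [1].

Section 2 states the assumptions and recalls regeneration. The estimator and the main results are given in Section 3, and Section 4 contains the proofs.

NOTATION. We write $X=(x_0,x_1,\ldots)$ and $\theta^nX=(x_n,x_{n+1},\ldots)$. The symbol $|A|$ means Lebesgue measure, or cardinality for a set of integers. A *step function* is a finite linear combination, with rational coefficients, of indicators of half-open dyadic cubes. The letter $C$ denotes constants that may change from line to line.

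**2. Preliminaries.** Harris recurrence means that, for some nonzero $\sigma$-finite measure, every set of positive measure is a.s. visited infinitely often from every initial state. We use the standard regenerative structure of such a process ([4], Section VII.3; [17]). On an enlarged probability space there are finite randomized stopping times $0\le T_0<T_1<\ldots$ and a probability $\nu$ with the following properties, where $Y_k:=\theta^{T_k}X$ and $L_k:=T_k-T_{k-1}$.

(R1) The law of $(Y_k,L_{k+1},L_{k+2},\ldots)$ depends neither on $k$ nor on the initial distribution, and $Y_k$ is a Markov process with transition density $q$ and initial law $\nu$.

(R2) For $k\ge1$, $(Y_k,L_{k+1},L_{k+2},\ldots)$ is independent of $(T_0,\ldots,T_k,x_0,\ldots,x_{T_{k-1}})$.

(R3) Up to a constant factor, the invariant measure is $\mu(A)=\mathrm E\sum_{T_0\le t<T_1}1_A(x_t)$.

By invariance, $\mu$ has a finite-valued density $\gamma$. Since $\nu\le\mu$, the finite-dimensional laws of $Y_k$ are absolutely continuous. By (R3) and the Markov property,

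$$\mathrm E\sum_{T_0\le t<T_1}h(x_t,x_{t+1})=\int\!\!\int h(x,y)q(y|x)\gamma(x)\,dy\,dx \tag{2.1}$$

whenever the right-hand side converges absolutely.

ASSUMPTION 2.1. (a) The process has a transition density and is Harris recurrent.

(b) $\mathrm E\log L_1<\infty$.

Part (b) holds for all positive Harris processes, hence for those of [12]. It also holds for the $\beta$-null recurrent processes of [14], for which $\mathrm P(L_1>n)$ is regularly varying with index $-\beta<0$. The next lemma shows that it does not depend on the choice of the $T_k$.

LEMMA 2.2. *Under Assumption* 2.1 (a), *part* (b) *is equivalent to* (1.2). *It implies that* $\log T_k=o(k)$ *a.s. and* $\mathrm E\log(L_1+\ldots+L_k)=o(k)$.

Proof. By the strong law for 1-dependent variables, the number of visits to $A$ before $T_k$ is a.s. asymptotic to $k\mu(A)$. Thus (1.2) says that $\log T_k=o(k)$ a.s., or equivalently that $\log L_k=o(k)$ a.s. The $L_k$ are i.i.d., so this is (b) by the Borel–Cantelli lemmas. Finally, $\log(L_1+\ldots+L_k)\le\log k+\max_{j\le k}\log L_j$, and the maximum of $k$ integrable i.i.d. variables has mean $o(k)$. ∎

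LEMMA 2.3. *Let $h$ be a Borel function on $\mathbf R^k$ with finitely many rational values, all in an interval containing* $0$. *There are step functions $h_j$ with values in that interval such that, at almost every point, $h_j=h$ for all large $j$.*

Proof. Choose $h_j=h$ on $[-j,j)^k$ outside a set of measure $2^{-j}$, and apply the Borel–Cantelli lemma. ∎

**3. Universal estimation.** In this section we define the estimator and state the main results (Theorems 3.1, 3.2, 3.3).

Fix a countable set $\mathscr P$ of transition densities that is dense among all transition densities in $L_1(e^{-|x|}dx\,dy)$. For a nonempty finite union $U$ of dyadic cubes, put

$$D_U(p,q):=|U|^{-1}\int_U\int|p(y|x)-q(y|x)|\,dy\,dx.$$

A *candidate* is a triple $c=(U,p,\varepsilon)$ with $p\in\mathscr P$ and $\varepsilon\in(0,1/4)$ rational. It stands for the assertion that $q$ is close to $p$ on $U$. Let $\Sigma_c$ be the countable set of step functions $\sigma:\mathbf R^{2d}\to[-1,1]$ such that

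$$|U|^{-1}\int_U\int\sigma(x,y)p(y|x)\,dy\,dx>2\varepsilon. \tag{3.1}$$

These are the bets on the next transition that the candidate declares favourable.

We first measure whether a bet has been profitable on some simply described set of times. Let $a_n:=1/(6n^2)$, so that $\sum_{n\ge1}a_n<1/3$. Give the step functions $\chi:\mathbf R^d\to[0,1/2]$ positive weights $w(\chi)$ with sum 1. For $n\ge1$ and any Borel $\sigma$ with $|\sigma|\le1$, define

$$Z_n(\sigma,X):=\sum_\chi w(\chi)\sum_{0=t_0<\ldots<t_j=n}\ \prod_{i=1}^ja_{t_i-t_{i-1}}\Big\{1+\prod_{t_{i-1}\le t<t_i}[1+\chi(x_t)\sigma(x_t,x_{t+1})]\Big\}, \tag{3.2}$$

where the inner sum runs over all partitions of $[0,n]$ by integers. Put $g_n:=1/(1+Z_n)$.

Next, for a fixed candidate $c$, we define recursively weights $M_t(\sigma,X)$ on $\Sigma_c$ that depend only on $x_0,\ldots,x_t$. Start from constants $M_0(\sigma)>0$ with sum $1/3$, and set

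$$H_{n,s}(X):=\sum_{\sigma\in\Sigma_c}g_n(\sigma,X)M_s(\sigma,\theta^nX),$$

$$M_t(\sigma,X):=M_0(\sigma)+\sum_{n=1}^ta_n\big[M_{t-n}(\sigma,\theta^nX)+n^3g_n(\sigma,X)M_{s(n,t)}(\sigma,\theta^nX)\big]. \tag{3.3}$$

Here $s(n,t)$ is the largest $s\in\{0,\ldots,t-n\}$ with $H_{n,s}(X)\le n^{-3}$. If there is no such $s$, the second term in the bracket is omitted.

Thus the observations *after* time $n$ propose bets, and $H_{n,s}$ is the weight of those which did not pay *before* time $n$. The number of *objections* to $c$ at time $t$ is

$$O_t(c):=|\{1\le n\le t:\ H_{n,t-n}(X)>n^{-4}\}|.$$

Enumerate as $(c_i,k_i)$, $i\ge1$, all pairs consisting of a candidate $c_i=(U_i,p_i,\varepsilon_i)$ and an integer $k_i\ge0$. Call $i$ *active* at time $t$ if $O_t(c_i)\le k_i$. Let $j(t)$ be the largest $j\in\{0,\ldots,t\}$ for which some $p\in\mathscr P$ satisfies

$$D_{U_i}(p,p_i)<5\varepsilon_i\quad\text{for all active } i\le j.$$

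The estimate $\hat q_t$ is the first such $p$, for $j=j(t)$, in a fixed enumeration of $\mathscr P$. It is a measurable function of $x_0,\ldots,x_t$ and uses no information about the process.

THEOREM 3.1. *Suppose that Assumption* 2.1 *holds, and let the initial distribution be arbitrary.*

(a) *The estimator $\hat q_t$ is strongly consistent.*

(b) *If $q\le\bar q$ for a known constant $\bar q$, then the integrated square error*

$$J_t(x):=\int[\min\{\hat q_t(y|x),\bar q\}-q(y|x)]^2dy$$

*satisfies $\int J_t\,d\varphi\to0$ a.s. and in mean, for every finite $\varphi\ll\mu$.*

For the converse, consider positive sequences $r=\{r_n,\ n\ge2\}$ satisfying the regularity condition

(C) $r_n$ decreases to $0$, and $r_n\log^2n$ is nondecreasing.

Let $\mathscr H(r)$ be the class of Harris recurrent transition densities that admit regeneration times with $\mathrm P(L_1>n)=O(r_n)$. Let $I:=[0,1)^d$, and let $\lambda$ be the law of an i.i.d. uniform sequence in $I$. A transition density on $I$ is extended to $\mathbf R^d$ by taking $q(\cdot|x)$ uniform on $I$ for $x\notin I$.

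THEOREM 3.2. *Suppose that* (C) *holds and $\sum r_n/n=\infty$. Let $p$ be any transition density on $I$, and let $\delta>0$. There is a measurable family $\{q_\zeta\}$ of transition densities on $I$, and a probability $\Pi$ on its index set, with the following properties.*

(a) *Each $q_\zeta$ belongs to $\mathscr H(r)$, has an invariant density that is positive almost everywhere on $I$, and satisfies $D_I(q_\zeta,p)\le\delta$.*

(b) *If $P_\zeta$ is the law of the infinite trajectory under $q_\zeta$, with $x_0$ uniform on $I$, then*

$$\int P_\zeta\,\Pi(d\zeta)\ll\lambda.$$

Consequently, any given almost sure property of i.i.d. uniform sequences also holds $P_\zeta$-a.s. for $\Pi$-almost every $\zeta$. If $p$ is farther than $\delta$ from the uniform density, no measurable function of the entire trajectory can therefore return the correct transition density both under $\lambda$ and under every $P_\zeta$.

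THEOREM 3.3. *If* (C) *holds, then the following are equivalent:*

(a) $\sum r_n/n<\infty$;

(b) *some estimator is strongly consistent for every $q\in\mathscr H(r)$ and every initial distribution;*

(c) *some estimator is weakly consistent for every $q\in\mathscr H(r)$ when $x_0$ is uniform on $I$.*

For example, if $r_n=(\log n)^{-1}(\log\log n)^{-a}$ for large $n$, then consistent estimation is possible exactly when $a>1$.

Remark. Theorem 3.1 is an existence result. The estimator stores the whole sample, no rate is claimed, and the error is integrated over $x$, whereas in [12] $x$ is fixed. The sum over partitions in (3.2) is a device from universal coding [20]. The weights (3.3) are modelled on Levin's enumerable semimeasures [22]. The use of the pairs $(c_i,k_i)$ follows the construction of tests that make finitely many errors [9].

**4. Proofs.** We begin with three lemmas about a fixed candidate $c=(U,p,\varepsilon)$.

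LEMMA 4.1. *The weights $M_t$ increase to a limit $M\ge M_0$ with $\sum_\sigma M(\sigma,X)\le1$. Put*

$$H_n(X):=\sum_{\sigma\in\Sigma_c} g_n(\sigma,X)M(\sigma,\theta^nX).$$

*For every sequence $X$, all $\sigma\in\Sigma_c$, $n\ge1$ and $u\ge0$:*

(a) $M(\sigma,X)\ge a_nM(\sigma,\theta^nX)$;

(b) *if $H_n(X)\le n^{-3}$, then* $M(\sigma,X)\ge(n/6)\,g_n(\sigma,X)M(\sigma,\theta^nX)$;

(c) $H_n(\theta^uX)\le4^uH_{n+u}(X)$.

*Moreover, $O_t(c)$ increases to $O(c):=|\{n:H_n(X)>n^{-4}\}|$.*

Proof. By induction on $t$, each of the two terms in the bracket in (3.3) has total mass at most 1. Hence $M_t$ has mass at most $1/3+2\sum a_n<1$. Monotonicity in $t$ also follows by induction, because $s(n,t)$ is nondecreasing in $t$. Thus $H_{n,s}\uparrow H_n$, which gives the last assertion.

Letting $t\to\infty$ in (3.3) gives (a). It gives (b) as well, since in that case $s(n,t)=t-n$.

For (c), a partition of $[0,n+u]$ induces one of $[u,n+u]$, and at most $2^u$ partitions induce the same one. Since $a_n$ decreases and $1+\chi\sigma\le3/2$, each term of $Z_{n+u}(\sigma,X)$ is at most $2^u$ times the induced term of $Z_n(\sigma,\theta^uX)$. Therefore $g_n(\sigma,\theta^uX)\le4^ug_{n+u}(\sigma,X)$. ∎

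Write $\tilde q(y|x):=q(y|x)1_{\{\gamma>0\}}(x)$.

LEMMA 4.2. *If Assumption* 2.1 *holds and $D_U(p,\tilde q)<\varepsilon$, then $O(c)<\infty$ a.s.*

Proof. By (3.1), $|U|^{-1}\int_U\int\sigma\tilde q>\varepsilon$ for all $\sigma\in\Sigma_c$. By monotone approximation, there is a Borel function $\psi\ge0$ with finitely many rational values such that

$$\int\psi\gamma\le1\quad\text{and}\quad\int\big|\psi\gamma-|U|^{-1}1_{U\cap\{\gamma>0\}}\big|<\varepsilon/2.$$

Let $\chi^*:=b\psi$, with $b>0$ rational and so small that $\chi^*\le\varepsilon/4$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\int\!\!\int\log[1+\chi^*(x)\sigma(x,y)]\,q(y|x)\gamma(x)\,dy\,dx\ge\eta:=b\varepsilon/4\quad\text{for all }\sigma\in\Sigma_c. \tag{4.1}$$

Group the cycles into blocks $B_j:=[T_{(j-1)R},T_{jR})$, of lengths $\ell_j$. By Lemma 2.2 we can fix $R$ so that $\mathrm E\log(6\ell_1^2)<R\eta/8$. Put

$$\Gamma_j(\sigma):=\sum_{t\in B_j}\log[1+\chi^*(x_t)\sigma(x_t,x_{t+1})].$$

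By (2.1) and (4.1), $\mathrm E\Gamma_j(\sigma)\ge R\eta$. Also $|\Gamma_j(\sigma)|\le V_j:=2\sum_{t\in B_j}\chi^*(x_t)$, and $V_j$ is integrable.

For an integer $l$ and a step function $\chi$ with values in $[0,1/2]$, let $E_j$ be the event that $\ell_j\le l$ and $\chi(x_t)=\chi^*(x_t)$ for all $t\in B_j$. By Lemma 2.3 we can fix $l$ and $\chi$ so that $\mathrm E(V_1;E_1^c)\le R\eta/2$. The variables $\xi_j(\sigma):=\Gamma_j(\sigma)1_{E_j}$ are then bounded by $l$ and have mean at least $R\eta/2$. By (R1) and (R2), those with even $j$ are i.i.d., and so are those with odd $j$.

Define the random set

$$\Sigma(k):=\{\sigma\in\Sigma_c:\ \xi_1(\sigma)+\ldots+\xi_k(\sigma)<kR\eta/4\}.$$

Hoeffding's inequality gives $\mathrm P(\sigma\in\Sigma(k))\le Ce^{-2\kappa k}$, with $C$ and $\kappa>0$ independent of $\sigma$. By (R2), $\Sigma(k)$ is independent of $Y_{(k+1)R}$, so

$$\mathrm E\sum_{\sigma\in\Sigma(k)}M(\sigma,Y_{(k+1)R})\le Ce^{-2\kappa k}.$$

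By Markov's inequality and the Borel–Cantelli lemma, this sum is a.s. at most $e^{-\kappa k}$ for large $k$.

Now let $T_{(k+1)R}\le n<T_{(k+2)R}$, so that $\log n=o(k)$ by Lemma 2.2. By Lemma 4.1 (a), the set $\Sigma(k)$ contributes at most $6n^2e^{-\kappa k}$ to $H_n(X)$. For $\sigma\notin\Sigma(k)$, keep in (3.2) only our $\chi$ and the partition $0,T_0,T_R,\ldots,T_{kR},n$. The brace belonging to $B_j$ is at least $e^{\xi_j(\sigma)}$, and so

$$\log Z_n(\sigma,X)\ge kR\eta/4-\sum_{j\le k}\log(6\ell_j^2)-2\log(6n^2)+\log w(\chi).$$

The right-hand side does not involve $\sigma$, and by the strong law it a.s. exceeds $kR\eta/16$ for large $k$. Hence

$$H_n(X)\le6n^2e^{-\kappa k}+e^{-kR\eta/16}=o(n^{-4})\quad\text{a.s.}\ ∎$$

LEMMA 4.3. *If Assumption* 2.1 *holds and $D_U(p,q)>4\varepsilon$, then $O(c)=\infty$ a.s.*

Proof. Let $F:=\{(x,y):p(y|x)>q(y|x)\}$ and, for an integer $N$, put

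$$\sigma^*(x,y):=1_F(x,y)-N^{-1}\Big\lceil N\int1_F(x,y')q(y'|x)\,dy'\Big\rceil.$$

Then $|\sigma^*|\le1$, and $\int\sigma^*(x,y)q(y|x)\,dy\le0$ for every $x$. The left-hand side of (3.1) for $\sigma^*$ is at least $D_U(p,q)/2-1/N$, which exceeds $2\varepsilon$ if $N$ is large. By Lemma 2.3 and dominated convergence, there are $\sigma_j\in\Sigma_c$ such that, at almost every point, $\sigma_j=\sigma^*$ for large $j$.

For $\sigma=\sigma^*$, each brace in (3.2) has conditional mean at most 2, given the trajectory up to time $t_{i-1}$. Therefore

$$\sum_n\mathrm EZ_n(\sigma^*,Y_0)\le\sum_{j\ge1}\Big(2\sum_na_n\Big)^j<\infty,$$

and $\inf_ng_n(\sigma^*,Y_0)>0$ a.s.

Suppose that $O(c)<\infty$ with positive probability. On this event, Lemma 4.1 (c) gives $H_n(Y_0)\le n^{-3}$ for large $n$. Hence, for some integer $b\ge1$, the set of sequences

$$G:=\{Y:\ H_n(Y)\le n^{-3}\ \text{and}\ g_n(\sigma^*,Y)\ge1/b\ \text{ for all } n\ge b\}$$

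satisfies $\mathrm P(Y_0\in G)>0$. Let $\mathrm P_G$ and $\mathrm E_G$ denote probability and expectation conditional on $Y_0\in G$.

The sequence $(Y_k,L_{k+1})$, $k\ge0$, is stationary by (R1). Let $\rho$ be the $18b$-th index $k\ge1$ with $Y_k\in G$. By Poincaré's recurrence theorem and Kac's formula for the induced shift, $\rho$ is $\mathrm P_G$-a.s. finite, $Y_\rho$ has the same $\mathrm P_G$-law as $Y_0$, and

$$\mathrm E_G\sum_{k=1}^\rho\log(1+L_k)\le\frac{18b\,\mathrm E\log(1+L_1)}{\mathrm P(Y_0\in G)}<\infty.$$

So $\tau:=L_1+\ldots+L_\rho$ satisfies $\tau\ge18b$, $\mathrm E_G\log\tau<\infty$, and $Y_\rho=\theta^\tau Y_0$.

Consider

$$\Delta_j:=\log M(\sigma_j,Y_0)-\log M(\sigma_j,Y_\rho).$$

For each $j$ the function $\log M(\sigma_j,\cdot)$ is bounded, so $\mathrm E_G\Delta_j=0$. By Lemma 4.1 (a), all the $\Delta_j$ have the integrable lower bound $-\log(6\tau^2)$.

On the other hand, a.s. for large $j$, $\sigma_j$ agrees with $\sigma^*$ on the first $\tau$ transitions of $Y_0$. Then $g_\tau(\sigma_j,Y_0)\ge1/b$, and Lemma 4.1 (b) gives $\Delta_j\ge\log(\tau/(6b))\ge\log3$. Fatou's lemma yields $0\ge\log3$, a contradiction. ∎

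Proof of Theorem 3.1. (a) We work on the event of probability one on which the conclusions of Lemmas 4.2 and 4.3 hold for all candidates.

Fix $j$. For large $t$, every active $i\le j$ has $O(c_i)\le k_i$, and hence $D_{U_i}(p_i,q)\le4\varepsilon_i$. Since $\mathscr P$ is dense, $j(t)\ge j$ for large $t$. Thus $j(t)\to\infty$.

Let $K\subset\{\gamma>0\}$ with $0<|K|<\infty$, and let $\varepsilon\in(0,1/4)$ be rational. Choose $U$ with $|U\triangle K|<\varepsilon|K|/4$, and then $p\in\mathscr P$ with $D_U(p,q)<\varepsilon/2$. We have $D_U(p,\tilde q)<\varepsilon$, so some $i$ with $c_i=(U,p,\varepsilon)$ is active at all times. For large $t$ it follows that $D_U(\hat q_t,q)<6\varepsilon$, whence

$$\int_K\int|\hat q_t-q|\,dy\,dx\le6\varepsilon|U|+2|K\setminus U|\le8\varepsilon|K|.$$

So the functions $x\mapsto\int|\hat q_t-q|\,dy$ tend to zero in measure on every such $K$. They are bounded by 2, and (1.1) follows for every finite $\varphi\ll\mu$.

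(b) This follows from (a), the bound $J_t(x)\le\bar q\int|\hat q_t-q|\,dy$, and bounded convergence. ∎

We turn to Theorem 3.2, where we may assume $\delta<1/2$. The construction is driven by a renewal process. For $i\ge1$ let $h_i:=\min\{n\ge2:r_n\le2^{-i-i_0}\}$, with $i_0$ a large fixed integer. Condition (C) gives $\log^2h_{i+1}\ge2\log^2(h_i-1)$. Thus, for $i_0$ large enough,

$$h_1\ge8,\qquad\log h_{i+1}\ge\tfrac43\log h_i,\qquad\sum_i2^{-i}\log h_i=\infty, \tag{4.2}$$

the last because $\sum r_n/n=\infty$. In particular $h_{i+1}\ge2h_i$.

A *gap* has *rank* $0$ with probability $1-\delta$, and rank $i\ge1$ with probability $\delta2^{-i}$. Its length $L$ equals 1 if the rank is 0, and is uniform on $\{h_i,\ldots,2h_i-1\}$ if the rank is $i\ge1$. From the definition of $h_i$ and (4.2),

$$(C\log^3n)^{-1}\le\mathrm P(L>n)\le Cr_n,\qquad n\ge2. \tag{4.3}$$

Let $S$ be the set of partial sums, including 0, of the lengths of independent gaps.

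LEMMA 4.4. *If $S'$ is an independent copy of $S$, then $\mathrm E\big(D^{|S\cap(S'+s)|}\,\big|\,S\big)<\infty$ a.s., for every $D\ge1$ and every integer $s$.*

Proof. Waiting for the first gap longer than $n$, we get from (4.3)

$$\mathrm E|S\cap[0,n]|\le C\log^3n. \tag{4.4}$$

We also have $u(n):=\mathrm P(n\in S)\le Cn^{-1/4}$. To see this for large $n$, put $k:=\lfloor n^{1/3}\rfloor$ and let $i$ be the least index with $h_i>k$. Except with probability at most $\exp(-k/(C\log^3n))$, one of the first $k$ gaps has rank at least $i$. The first such gap then starts before $2k^2<n$. Given its rank and all the other gaps, its length is uniform on more than $k$ values. By (4.4), the expected number of those values that put $n$ in $S$ is at most $C\log^3n$. This proves the bound on $u$.

For $J=\{t_1<\ldots<t_k\}\subset S\setminus\{0\}$ put $\pi(J):=\prod_i(t_i-t_{i-1})$, with $t_0=0$. By the renewal property,

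$$\mathrm P(J\subset S'+s\mid S)\le C_sC^{|J|}\pi(J)^{-1/4}.$$

Since $D^{|A|}=\sum(D-1)^{|J|}$, summed over the finite subsets $J$ of $A$, it suffices to show that $\sum_JD^{|J|}\pi(J)^{-1/4}<\infty$ a.s. for every $D$. By (4.4), $B:=\sum_{n\ge1}u(n)n^{-1/8}$ is finite, and

$$\mathrm E\sum_J(2B)^{-|J|}\pi(J)^{-1/8}=2.$$

It is therefore enough to prove that, for every $K>0$,

$$\sup_J\,[K|J|-\log\pi(J)]<\infty\quad\text{a.s.} \tag{4.5}$$

Cut $S$ at all gaps of rank at least $i\ge1$, and call the pieces *$i$-clusters*. An $(i+1)$-cluster consists of $N$ i.i.d. $i$-clusters (up to translation), where $N$ is independent of them and $\mathrm P(N=k)=2^{-k}$ for $k\ge1$.

Put $c_i:=\frac14\log h_i$. By (4.2), $c_1+\ldots+c_i\le\log h_i$. Fix $i_1$ with $c_{i_1}\ge K$. A step between different $i$-clusters has length at least $h_i$, so

$$\log\pi(J)\ge\sum_{i\ge i_1}c_in_i(J),$$

where $n_i(J)$ counts the $i$-clusters that meet $J$ and do not contain 0.

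For an $i$-cluster $A$ with $i\ge i_1$ and $0\notin A$, define

$$V(A):=\max_{J\subset A}\Big[K|J|-\sum_{j=i_1}^ic_jn_j(J)\Big],$$

the empty set being allowed. Let $V_i$ have the law of $V(A)$. Then $V(A)\le K(|A|-1)$ for $i=i_1$, and

$$V_{i+1}\overset{d}{=}\big(V_i^{(1)}+\ldots+V_i^{(N)}-c_{i+1}\big)^+, \tag{4.6}$$

with independent copies on the right.

The set $S$ is the disjoint union of its first $i_1$-cluster $A_0$ and, for each $i\ge i_1$, the $i$-clusters other than the first that lie in the first $(i+1)$-cluster. The supremum in (4.5) is at most $K|A_0|$ plus the sum of $V(A)$ over the latter clusters. Since $\mathrm E(N-1)=1$, this sum a.s. has finitely many nonzero terms provided that

$$\sum_i\mathrm P(V_i>0)<\infty. \tag{4.7}$$

Relation (4.6) is a Derrida–Retaux recursion [10]. As in [3] and [13], we use the fact that it preserves mixtures of an atom at zero and an exponential law. The size of an $i_1$-cluster is geometric, so $V_{i_1}$ is stochastically smaller than an exponential variable, say of mean $\beta_{i_1}$. Put $\alpha_{i_1}:=1$.

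A sum of $N$ independent nonnegative variables with tail $\alpha e^{-v/\beta}$ has Laplace transform $[1+(1-\alpha)\beta s]/[1+(1+\alpha)\beta s]$. Its tail is therefore of the same form, with parameters $2\alpha/(1+\alpha)$ and $(1+\alpha)\beta$. By induction, $\mathrm P(V_i>v)\le\alpha_ie^{-v/\beta_i}$ for $v\ge0$, where

$$\beta_{i+1}=(1+\alpha_i)\beta_i,\qquad\alpha_{i+1}=\frac{2\alpha_i}{1+\alpha_i}e^{-z_{i+1}},\qquad z_i:=c_i/\beta_i.$$

Let $v_i:=2^{-i}\beta_i$ and $y_i:=\alpha_iv_i$. Then $y_{i-1}=y_ie^{z_i}$ and $v_i-y_i=2(v_i-v_{i+1})\ge0$. For $i>i_1$ this gives

$$2^{-i}c_i=z_iy_i+z_i(v_i-y_i)\le(y_{i-1}-y_i)+2z_i(v_i-v_{i+1}).$$

If $z_i\le4$ for all $i>i_1$, the right-hand side is summable, contrary to (4.2). So $z_i>4$, and hence $\alpha_i\le e^{-4}$, for some $i>i_1$.

From this index on, $\alpha_{j+1}\le\alpha_j/2$. Indeed, if this holds for $i,\ldots,j-1$, then $\beta_{j+1}\le\beta_i\exp(2e^{-4})\le2\beta_i$. As $c_j$ increases, we get $z_{j+1}\ge2$, and so $\alpha_{j+1}\le2e^{-2}\alpha_j\le\alpha_j/2$. This proves (4.7). ∎

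Proof of Theorem 3.2. We obtain the bound $7\delta$ in (a), which suffices. At a cost of $\delta$ in $D_I$, we may assume that $p$ is positive and depends only on the first $n_0$ binary digits of the coordinates of $x$ and $y$.

Choose positive integers $b_k$ with $\sum_{k\ge1}2^{-b_k}\le\delta$. Divide the digits of the first coordinate, after the $n_0$-th, into consecutive *groups* $k=1,2,\ldots$, where group $k$ consists of $m_k$ words of length $b_k$. The numbers $m_k$ will be chosen below. Under $\Pi$, the coordinates of $\zeta=(\zeta_k)$ are independent, and $\zeta_k$ is uniform on $\{1,\ldots,m_k\}$.

Say that $x$ carries *flag* $k$ if word number $\zeta_k$ of group $k$ consists of zeros. The *level* $l(x)$ is the largest flag carried by $x$. It is 0 if $x$ carries no flag, and also on the null set where $x$ carries infinitely many. The measures of the sets $A_j:=\{l=j\}$ depend only on $(b_k)$, and $|A_0|\ge1-\delta$. The uniform density on $A_j$ is $f_j=\prod_{k\ge1}f_{k,j}$, where

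$$f_{k,j}:=\begin{cases}1,&k<j,\\ 2^{b_k}\,1\{\text{flag }k\},&k=j,\\ (1-2^{-b_k})^{-1}\,1\{\text{no flag }k\},&k>j.\end{cases}$$

Each factor has integral one, and different factors involve different digits.

Let $\Lambda$ be the transition matrix given by $\Lambda(j,j-1):=1$ for $j\ge1$, and $\Lambda(0,j):=\mathrm P(L=j+1)$. Define

$$q_\zeta(y|x):=\Lambda(l(x),0)f_0(y)p(y|x)+\sum_{j\ge1}\Lambda(l(x),j)f_j(y). \tag{4.8}$$

This is a transition density, because $f_0$ and $p(\cdot|x)$ involve different digits. The levels $l_t:=l(x_t)$ form a Markov chain with matrix $\Lambda$.

(a) On $A_2$ we have $q_\zeta(\cdot|x)=f_1$, and $A_2$ is a.s. visited infinitely often from every state. So the process is Harris recurrent, and it regenerates after each visit to $A_2$. The length of a cycle is a geometric variable plus the length of a gap of positive rank. By (4.3) and (C), its tail is $O(r_n)$.

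Each $A_j$ is entered during a cycle with positive probability, and with a density that is positive almost everywhere on $A_j$. Hence the invariant density is positive almost everywhere on $I$. For $x\in A_0$,

$$\int|q_\zeta-p|\,dy\le\int|q_\zeta-f_0p|\,dy+\int|f_0-1|\,p\,dy\le4\delta.$$

Thus $D_I(q_\zeta,p)\le6\delta$.

(b) Given the whole level sequence and the earlier states, $x_t$ has density $f_{l_t}$, multiplied by $p(\cdot|x_{t-1})$ if $l_t=0$ and $t\ge1$. For $k\ge0$, let $P_{\zeta,k}$ be the law of the process generated in the same way from a hidden copy of $(l_t)$, but with each $f_j$ replaced by $\prod_{i\le k}f_{i,j}$. The conditional densities are now bounded by a constant $D\ge1$, and they equal 1 whenever $l_t>k$.

We first show that $P_{\zeta,k}\ll\lambda$, by the size-biasing argument of Birkner [8]. It suffices to do so conditionally on $l_0$. Let $(l'_t)$ be an independent copy of $(l_t)$ with the same initial value. The zero sets of the two chains are $l_0+S$ and $l_0+S'$. The number $\Theta$ of times $t$ with $l_t\le k$ and $l'_t\le k$ satisfies

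$$\Theta\le(k+1)\sum_{|s|\le k}|S\cap(S'+s)|.$$

By Lemma 4.4 and Hölder's inequality, $\mathrm E(D^\Theta\mid S)<\infty$ a.s.

The density $W_n$ of $(x_0,\ldots,x_n)$ is the average over $(l'_t)$ of the product of the conditional densities. At each time, the product of the conditional densities belonging to $l_t$ and to $l'_t$ has integral 1 if one of the two levels exceeds $k$, and at most $D$ otherwise. Integrating successively over $x_n,\ldots,x_0$, we get

$$\mathrm E[W_n(x_0,\ldots,x_n)\mid S]\le\mathrm E(D^\Theta\mid S).$$

By Fatou's lemma, $\liminf W_n<\infty$ a.s. The singular part of the law with respect to $\lambda$ is carried by $\{W_n\to\infty\}$, so it vanishes.

Put $\bar P_k:=\int P_{\zeta,k}\,\Pi(d\zeta)$. Of the numbers $m_i$, this law involves only $m_1,\ldots,m_k$. We choose them successively so that, in variation norm,

$$\|\bar P_k-\bar P_{k-1}\|\le2^{-k}. \tag{4.9}$$

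Suppose that $m_1,\ldots,m_{k-1}$ have been chosen, and fix one of the finitely many values of $(\zeta_1,\ldots,\zeta_{k-1})$. Let $X^{(k-1)}$ denote all the digits of the trajectory outside the groups $k,k+1,\ldots$ Let $\omega_i$ be the sequence, over all times, of the words number $i$ in group $k$.

The $\lambda$-density of $P_{\zeta,k}$ has the form $F(X^{(k-1)},\omega_{\zeta_k})$, where the function $F$ depends neither on $m_k$ nor on $\zeta_k$. Since each $f_{k,j}$ has integral one, the density of $P_{\zeta,k-1}$ is

$$\bar F:=\mathrm E_\lambda[F(X^{(k-1)},\omega_1)\mid X^{(k-1)}].$$

Under $\lambda$ the $\omega_i$ are i.i.d. and independent of $X^{(k-1)}$. Apply the law of large numbers in $L_1$ conditionally on $X^{(k-1)}$, and then dominated convergence. This gives

$$\mathrm E_\lambda\Big|m_k^{-1}\sum_{i\le m_k}F(X^{(k-1)},\omega_i)-\bar F\Big|\to0\quad\text{as } m_k\to\infty.$$

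Hence (4.9) holds if $m_k$ is large.

By (4.9), $\bar P_k$ converges in variation to a law $\bar P\ll\lambda$. For $j\ge k$, the digits $X^{(k)}$ have the same law under $\bar P_j$ as under $\int P_\zeta\,\Pi(d\zeta)$, because the factors belonging to later groups integrate to one. As $k\to\infty$, these digits generate the Borel $\sigma$-algebra. Therefore $\bar P=\int P_\zeta\,\Pi(d\zeta)$. ∎

Proof of Theorem 3.3. If (a) holds, then $\mathrm E\log L_1<\infty$ throughout $\mathscr H(r)$, and Theorem 3.1 gives (b). Clearly (b) implies (c).

Suppose that (c) holds for an estimator $q^*_t$ and that (a) fails. Apply Theorem 3.2 with $\delta=1/3$ and a density $p$ such that $D_I(p,1)=1$. The i.i.d. uniform process belongs to $\mathscr H(r)$, so $D_I(q^*_t,1)\to0$ $\lambda$-a.s. along a deterministic subsequence. By Theorem 3.2 (b), the same holds $P_\zeta$-a.s. for $\Pi$-almost every $\zeta$.

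However, $D_I(q_\zeta,1)\ge2/3$, and Lebesgue measure on $I$ is dominated by the invariant measure of $q_\zeta$. So $q^*_t$ is not weakly consistent for these $q_\zeta\in\mathscr H(r)$, a contradiction. ∎
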